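\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kF}{k\text{-FWER}}
\newcommand{\Sidak}{\v{S}id\'ak}

\title{A \Sidak{} Inequality for $k$-FWER in Normal Distributions\\ at Small Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-FWER of a multiple testing procedure is its probability of making at least $k$ false rejections. For $n$ tests of size $p$ it is at most $np/k$. We determine its exact worst case for arbitrarily correlated normal statistics when $k$ divides $n$ and $np/k$ is below an absolute constant. The worst case equals the largest possible familywise error rate of $n/k$ tests, and only blocks of $k$ identical tests attain it. For two-sided tests and all $k\le n$, we obtain the bound $1-(1-p)^{n/k}$ in the same range of levels. This extends \Sidak's inequality, which is the case $k=1$. The results are non-asymptotic, but the absolute constant is not explicit.
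\end{abstract}

\noindent\textit{MSC subject classifications:} Primary 62J15; secondary 60E15.\\
\textit{Keywords:} Multiple testing under dependence, generalized familywise error rate, \Sidak's inequality.

\section{Introduction}

In genetic association studies, imaging and spatial statistics, many hypotheses are tested with statistics that are roughly normal and whose correlations are unknown. A few false rejections are often acceptable in such problems. One then replaces the familywise error rate (FWER) by the $k$-FWER, the probability of $k$ or more false rejections. The standard procedure tests each of $n$ hypotheses at size $k\alpha/n$ \cite{HH,LR}. Its validity follows from Markov's inequality and makes no use of normality.

For $k=1$ the effect of normality is well studied. \Sidak{} \cite{Sid} proved that independence is least favourable for two-sided tests. Royen's Gaussian correlation inequality \cite{Roy} generalizes this fact; see \cite{JKW} for applications to testing. Das and Bhandari \cite{DaB} and Dey and Bhandari \cite{DB23} showed that Bonferroni's method becomes very conservative under positive correlation. Dey \cite{Dey} obtained non-asymptotic bounds on FWER from pairwise intersection probabilities, and asked for bounds on $k$-FWER under arbitrary dependence.

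For $k>1$, sharper procedures are available under independence \cite{GR}, from known $k$th order joint distributions \cite{Sar}, and by resampling \cite{RW}. Datta and Dey \cite{DD} found the limiting $k$-FWER under weak dependence. Closest to our work, Dey and Bhandari \cite{DB24,DB25} bounded the $k$-FWER for a given correlation matrix by Bonferroni-type inequalities. These works do not identify the least favourable correlation matrix. The inequalities of \Sidak{} and Royen do not apply directly, because the event of fewer than $k$ rejections is not convex when $k>1$.

We solve this problem at small levels. There is an absolute constant $\alpha_0>0$ such that $n$ two-sided normal tests of size $p$, with any correlation matrix, satisfy
$$\kF\le 1-(1-p)^{n/k}\qquad\text{whenever } np/k\le\alpha_0 .$$
Equality holds precisely for $n/k$ independent blocks of $k$ identical tests. The inequality comes from a reduction of $k$-FWER to FWER that also covers one-sided tests. Like the bounds of \cite{Dey}, the reduction contains a correction computed from pairwise probabilities. The constant $\alpha_0$ does not depend on $n$, $k$ or the correlations. We have not computed it, and we do not claim that it covers conventional levels such as $0.05$.

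The proof follows the stability method of extremal combinatorics \cite{Sim}. We show that Markov's inequality can be nearly sharp only for near copies of block configurations, and that every departure from blocks costs more than it gains. The first part applies Ehrhard's inequality to a convex function of the observations. We take this idea from Gozlan, Madiman, Roberto and Samson \cite{GMRS}, who used it to improve Markov's inequality for log-convex functions and who also credit R.~van Handel. Our local scaling is that of H\"usler and Reiss \cite{HR}.

Section 2 gives the framework and the earlier results. Section 3 states the reduction, and Section 4 specializes it to two-sided tests. Section 5 has examples, and Section 6 lists open questions. All proofs are in the Appendix.

\section{Preliminaries}

Let $(X_1,\ldots,X_n)$ be jointly normal with means $\mu_i$, unit variances and correlation matrix $R=(\rho_{ij})$. The matrix may be singular and may have negative entries. We test $H_{0i}:\mu_i=0$ with a common cutoff $t>0$. The rejection events are
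$$A_i=\{X_i>t\}\quad\text{(one-sided)}\qquad\text{or}\qquad A_i=\{|X_i|>t\}\quad\text{(two-sided)}.$$
With $\bar\Phi=1-\Phi$, the size $p$ of each test is $\bar\Phi(t)$ or $2\bar\Phi(t)$, respectively. False null hypotheses cannot increase the number of false rejections, so all probabilities are computed under the global null. For $1\le k\le n$ put
$$\kF(n,p,R)=\P(\text{at least $k$ of }A_1,\ldots,A_n\text{ occur}).$$

\begin{theorem}[\Sidak{} \cite{Sid}]\label{t:sidak}
For two-sided tests, $\P(\bigcup_{i=1}^nA_i)\le 1-(1-p)^n$.
\end{theorem}
The inequality is strict unless $R$ is the identity matrix; see \cite[Lemma 9]{SYXI}.

\begin{theorem}[R\"uger \cite{Rug}, Lehmann and Romano \cite{LR}]\label{t:LR}
For any events $A_1,\ldots,A_n$ of probability $p\le k/n$, the probability that at least $k$ occur is at most $np/k$. Some joint distribution attains this bound.
\end{theorem}

\begin{theorem}[Dey and Bhandari \cite{DB24}]\label{t:DB}
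For $k\ge2$, the $k$-FWER is at most each of
$$\frac1k\Big[(n+k-1)p-\max_i\sum_{j\ne i}\P(A_i\cap A_j)\Big]\quad\text{and}\quad \frac{1}{k(k-1)}\sum_{i\ne j}\P(A_i\cap A_j).$$
\end{theorem}

Table \ref{tab} places our results among these.

\begin{table}[h]
\centering
\caption{Non-asymptotic results on $k$-FWER}\label{tab}
\begin{tabular}{lll}
\hline
\textbf{Setup}&\textbf{Range}&\textbf{Results}\\ \hline
Arbitrary distribution&all levels&Theorems \ref{t:LR}, \ref{t:DB}\\
Normal, two-sided&$k=1$, all levels&Theorem \ref{t:sidak}\\
Normal, one- or two-sided&all $k$, small levels&Theorem \ref{t:main}, Corollary \ref{c:worst}\\
Normal, two-sided&all $k$, small levels&Theorem \ref{t:two}, Corollary \ref{c:proc}\\ \hline
\end{tabular}
\end{table}

\section{Bounds on $k$-FWER under Arbitrary Correlation}

The main step is a decomposition of the statistics into clusters and a remainder. We state it for one-sided events. Two-sided tests will be handled by listing both $X_i$ and $-X_i$.

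\begin{theorem}\label{t:dec}
There are absolute constants $a_0,c_0>0$ with the following property. Let $H_i=\{X_i>t\}$ and $q=\bar\Phi(t)$, and suppose that $1\le k\le n$ and $nq/k\le a_0$. Then the indices can be partitioned into a possibly empty set $S_0$ and $s\ge0$ nonempty clusters $S_1,\ldots,S_s$ such that
$$\P(\text{at least $k$ of the $H_i$ occur})\le \E\Big[1-\prod_{l=1}^s(1-f_l)\Big]+\Big(\frac nk-s\Big)q-c_0\mathcal D,$$
where $f_l=|S_l|^{-1}\sum_{i\in S_l}\one_{H_i}$ and
$$\mathcal D=q\frac{|S_0|}{k}+\sum_{l=1}^s\Big\{q\Big|\frac{|S_l|}{k}-1\Big|+\E f_l(1-f_l)\Big\}.$$
Each cluster has at most $5k/4$ members, and these are positively correlated. If the statistics are listed in pairs $X_i,-X_i$, the partition can be chosen invariant under the change of all signs.
\end{theorem}

The first term on the right is the FWER of $s$ tests, one drawn at random from each cluster. The quantity $\mathcal D$ vanishes only when $S_0$ is empty and each cluster consists of $k$ identical statistics.

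For an integer $s\ge1$, let $F_p(s)$ be the maximum FWER of $s$ tests of size $p$ over all $s\times s$ correlation matrices. The tests are one-sided or two-sided according to the problem considered. Put $F_p(0)=0$ and interpolate linearly between integers. Also define
$$\Delta(R)=\frac1{k^2}\sum_{i=1}^n\ \min_{|S|=k}\ \sum_{j\in S}\big[p-\P(A_i\cap A_j)\big].$$
This number lies in $[0,np/k]$ and uses only bivariate probabilities. It measures how far the tests are from each having $k-1$ copies.

\begin{theorem}\label{t:main}
There are absolute constants $\alpha_0,c>0$ such that the following holds for one-sided and for two-sided tests. If $1\le k\le n$ and $np/k\le\alpha_0$, then for every correlation matrix $R$,
$$\kF(n,p,R)\le F_p(n/k)-c\,\big[\Delta(R)+p\operatorname{dist}(n/k,\mathbb Z)\big].$$
\end{theorem}

\begin{corollary}\label{c:worst}
Suppose that $k$ divides $n$ and $np/k\le\alpha_0$. Then
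$$\max_R\ \kF(n,p,R)=F_p(n/k).$$
The maximum is attained if and only if the statistics form $n/k$ blocks of $k$ identical variables (up to sign, for two-sided tests) whose representatives have FWER equal to $F_p(n/k)$.
\end{corollary}

\section{Bounds on $k$-FWER for Two-sided Tests}

For two-sided tests, Theorem \ref{t:sidak} evaluates $F_p$ and gives a closed form.

\begin{theorem}\label{t:two}
Consider two-sided tests with $1\le k\le n$ and $np/k\le\alpha_0$. For every correlation matrix $R$,
$$\kF(n,p,R)\le 1-(1-p)^{n/k}.$$
Equality holds if and only if $k$ divides $n$ and the statistics form $n/k$ independent blocks, each consisting of $k$ variables that are identical up to sign.
\end{theorem}

Both procedures of Lehmann and Romano \cite{LR} for $k$-FWER therefore have \Sidak{} versions.

\begin{corollary}\label{c:proc}
Let $0<\alpha\le1-e^{-\alpha_0}$. For two-sided normal tests, each of the following procedures controls the $k$-FWER at level $\alpha$, for every $R$ and every configuration of true and false hypotheses.
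\begin{enumerate}
\item[(a)] The single-step procedure with size $1-(1-\alpha)^{k/n}$. If $k$ divides $n$, no larger common size has this property.
\item[(b)] The step-down procedure with critical values
$$\alpha_i=1-(1-\alpha)^{k/\min(n,\,n+k-i)},\qquad i=1,\ldots,n.$$
\end{enumerate}
\end{corollary}

The gain over $k\alpha/n$ is small, of relative size about $\alpha(1-k/n)/2$. Part (a) shows that, when $k$ divides $n$, normality alone gives exactly this much and no more.

\section{Examples}

\noindent\underline{Example 1. Independent blocks.} Take $m=n/k$ independent blocks of $k\ge2$ identical statistics. The $k$-FWER is $1-(1-p)^m$. Theorem \ref{t:LR} gives $mp$ and Theorem \ref{t:DB} gives $mp-(m-1)p^2$. Both are strictly larger when $m\ge3$.

\medskip\noindent\underline{Example 2. Some restriction on the level is necessary.} Take independent statistics, fix $m=n/k$ and $p\in(1/m,1)$, and let $n\to\infty$. The $k$-FWER tends to $1$, whereas $1-(1-p)^m<1$.

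\medskip\noindent\underline{Example 3. The exponent cannot be rounded down.} Fix $t$, let $n=2k-1$, and let $\xi,\xi_0,\ldots,\xi_k$ be independent standard normal variables. Use two-sided tests on $k-1$ copies of $\xi_0$ and on the $k$ variables $(\xi+\xi_i)/\sqrt2$, $1\le i\le k$. Let $\pi_0$ and $\pi_1$ be the probabilities that none and all of the last $k$ tests reject. Then
$$\kF=p-p\pi_0+(1-p)\pi_1 .$$
Conditioning on $\xi$ gives
$$\pi_0\le[1-2\bar\Phi(\sqrt2t)]^k,\qquad \pi_1\ge\tfrac12\bar\Phi\big(\sqrt2t+\sqrt{2\log k}\big).$$
The first bound decays exponentially in $k$ and the second only polynomially. For large $k$, the $k$-FWER thus exceeds $p=1-(1-p)^{\lfloor n/k\rfloor}$.

\section{Concluding Remarks}

At small levels, and when $k$ divides $n$, the worst case for $k$ false rejections among $n$ normal tests is the worst case for one false rejection among $n/k$ tests.

The main remaining question is the size of $\alpha_0$. Our proof uses compactness in one step and crude constants in others. Example 2 shows that $\alpha_0\le1$. We expect Theorem \ref{t:two} to hold at conventional levels, but have not proved this. We have also not found the exact worst case when $k$ does not divide $n$, nor evaluated $F_p(s)$ for one-sided tests.

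\appendix
\section{Appendix}

\subsection{Notation and known results}

Write $X_i=\langle v_i,Z\rangle$, where the $v_i$ are unit vectors and $Z$ is a standard normal vector. We use three known results, all valid in every dimension.

\begin{lemma}[Borell \cite{Bor}, Sudakov and Tsirelson \cite{ST}]\label{l:iso}
If $g$ is $1$-Lipschitz and $\P(g(Z)\le0)\ge1/2$, then $\P(g(Z)>t)\le\bar\Phi(t)$ for $t\ge0$.
\end{lemma}

\begin{lemma}[Ehrhard \cite{Ehr}]\label{l:ehr}
If $g$ is convex, then $h\mapsto\Phi^{-1}(\P(g(Z)\le h))$ is concave.
\end{lemma}

The third is the $L^2$ maximal inequality for the Ornstein--Uhlenbeck semigroup, applied to an indicator. From here on, $K$ denotes an absolute constant that may change from line to line.

\begin{lemma}[Stein {\cite[Chapter III]{Ste}}]\label{l:max}
Let $W,W'$ be independent standard normal vectors, $C$ a Borel set and $\Lambda\subset[0,1]$ a finite set. Then
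$$\E\max_{\lambda\in\Lambda}\P\big(\lambda W+\sqrt{1-\lambda^2}\,W'\in C\mid W\big)\le K\,\P(W\in C)^{1/2}.$$
\end{lemma}

Call $\nu(S)=|S|/k$ the \emph{mass} of a set $S$ of indices, and put
$$Y_i=t(X_i-t),\qquad V_S=\nu\{j\in S:Y_j>0\},\qquad V=V_{\{1,\ldots,n\}}.$$
We say that $j$ \emph{exceeds} if $Y_j>0$. The event of interest is $\{V\ge1\}$, and $a:=\E V=nq/k$. Let
$$r_{ij}=t|v_i-v_j|,\qquad B_i(r)=\{j:r_{ij}\le r\}.$$
We assume $t\ge3$, which holds when $a$ is small and $k\le n$. Since $q\le\phi(t)/t\le2q$, the density $\psi(y)=\phi(t+y/t)/t$ of $Y_i$ satisfies
\begin{equation}\label{e:dens}
qe^{-y-y^2}\le\psi(y)\le2qe^{-y}.
\end{equation}

When an index $i$ is fixed, we write $W=Z-X_iv_i$. This vector is independent of $Y_i$, and
\begin{equation}\label{e:reg}
Y_j=\rho_{ij}Y_i+U_j,\qquad U_j=t\langle v_j,W\rangle-\frac{r_{ij}^2}2,\qquad \operatorname{Var}U_j=\frac{1+\rho_{ij}}2\,r_{ij}^2 .
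\end{equation}
We abbreviate $\P(W\in C)$ to $\P(C)$. If $\rho_{ij}<0$ and $y\ge0$, then $X_j$ has negative mean and variance at most one given $Y_i=y$. Hence
\begin{equation}\label{e:neg}
\E\big[\nu\{j:\rho_{ij}<0,\ Y_j>-L\}\mid Y_i=y\big]\le2ae^{L}\qquad(y\ge0,\ 0\le L<t^2).
\end{equation}

\subsection{Four lemmas}

The first lemma says that a small exceptional set cannot contain much of the thin region between two nearby rejection regions.

\begin{lemma}\label{l:thin}
Fix $i$, a Borel set $C$ and $L\ge1$. Put $\Gamma=\{W\in C\}\cup\{|Y_i|>L\}$ and $\kappa=K(\P(C)+1/L)^{1/2}$, with $K$ large enough. For all $j,j'\in B_i(1)$,
$$\P(\Gamma\cap H_j)\le\kappa q,\qquad \P\big(\Gamma\cap(H_j\setminus H_{j'})\big)\le\kappa\,\P(H_j\setminus H_{j'}).$$
\end{lemma}

\begin{proof}
We have $\rho_{ij}\ge1/2$. Put $w_j=t(v_j-\rho_{ij}v_i)/\rho_{ij}$, so that $|w_j|\le2$. By \eqref{e:reg}, $H_j=\{Y_i>T_j\}$ with
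$$T_j=-U_j/\rho_{ij}=t^2\Big(\sqrt{1+|w_j|^2/t^2}-1\Big)-\langle w_j,W\rangle .$$
Thus $T_j$ is normal, with mean in $[0,1]$ and standard deviation at most $2$. Its mean is a $2$-Lipschitz function of $w_j$. So $T_{j'}-T_j$ has standard deviation $\sigma=|w_j-w_{j'}|$ and mean at most $2\sigma$ in absolute value.

By \eqref{e:dens},
$$\P(\Gamma\cap H_j)\le2q\,\E[e^{-T_j};\,W\in C\text{ or }T_j<-L]+2qe^{-L},$$
and the Cauchy--Schwarz inequality gives the first claim.

For the second we may assume $\sigma>0$. Put $T=\max(|T_j|,|T_{j'}|)$. With probability at least $\bar\Phi(3)/2$, both $T_{j'}-T_j>\sigma$ and $T\le K$. Therefore $\P(H_j\setminus H_{j'})=\P(T_j<Y_i\le T_{j'})\ge q\sigma/K$. On the other hand, H\"older's inequality gives
\begin{align*}
\P\big(\Gamma\cap(H_j\setminus H_{j'})\big)&\le2q\,\E\big[|T_{j'}-T_j|e^{T};\,W\in C\text{ or }T>L\big]\\
&\le Kq\sigma(\P(C)+1/L)^{1/2}.\qedhere
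\end{align*}
\end{proof}

The next lemma concerns statistics that are not close to $X_i$. If they are often near the cutoff, then they are also often well above it, even outside a small exceptional set.

\begin{lemma}\label{l:spread}
Fix $i$, $r\in(0,1]$, $h>0$ and a Borel set $C$. Let $T$ be a set of indices $j$ with $r_{ij}\ge r$, and put $\chi_j=\one\{\rho_{ij}\ge0\}$. Let $\mathcal G$ be the event $\nu\{j\in T:U_j>-\chi_j\}\ge h$. Then
$$\E\big[\nu\{j\in T:U_j>2\chi_j\};\,W\notin C\big]\ge h\big[\bar\Phi(5/r)\P(\mathcal G)-K\P(C)^{1/2}\big].$$
\end{lemma}

\begin{proof}
On $\mathcal G$, divide the amount $h$ equally among the $j\in T$ with $U_j>-\chi_j$. This defines weights $g_j(W)\in[0,1/k]$ with $\sum_jg_j=h\one_{\mathcal G}$.

We perturb $W$ by an amount that depends on $j$. Let $W'$ be an independent copy of $W$, and put $W^j=\lambda_jW+(1-\lambda_j^2)^{1/2}W'$. Here $\lambda_j=1$ if $\chi_j=0$, and $\lambda_j=(1-r_{ij}^{-2})_+$ if $\chi_j=1$. We claim that
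$$\P\big(U_j(W^j)>2\chi_j\mid W\big)\ge\bar\Phi(5/r)\qquad\text{whenever }g_j(W)>0.$$
This is trivial if $\chi_j=0$. If $\chi_j=1$, then by \eqref{e:reg} the conditional mean of $U_j(W^j)$ is $\lambda_jU_j-(1-\lambda_j)r_{ij}^2/2\ge-3/2$. Its conditional variance is at least $(1-\lambda_j)r_{ij}^2/2\ge r^2/2$. The claim follows because $3.5\sqrt2<5$.

Each $W^j$ has the law of $W$. The left side of the lemma therefore equals
$$\sum_{j\in T}\frac1k\P\big(U_j(W^j)>2\chi_j,\ W^j\notin C\big)\ge\sum_{j\in T}\E\Big[g_j(W)\big\{\bar\Phi(5/r)-\P(W^j\in C\mid W)\big\}\Big].$$
Lemma \ref{l:max} completes the proof.
\end{proof}

Call an index $i$ \emph{$\eta$-good} if
$$\nu(B_i(\eta))\ge1-\eta\qquad\text{and}\qquad\P(1\le V\le1+\eta\mid H_i)\ge1-\eta .$$
The third lemma shows that the cluster around a good index usually comes near the cutoff alone.

\begin{lemma}\label{l:isol}
For $L\ge2$ and $\delta>0$ there are $\eta\in(0,1/20]$ and $a_1>0$ with the following property. Suppose that $k\le n$, $a\le a_1$ and $i$ is $\eta$-good, and put $S=B_i(1)$. Then $\nu(B_i(3))\le5/4$. Moreover, there is a set $C$ with $\P(C)\le\delta$ such that, whenever $W\notin C$ and $|Y_i|\le L$,
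\begin{enumerate}
\item[(i)] $\nu\{j\in S:|Y_j-Y_i|<1\}\ge3/4$;
\item[(ii)] $\nu\{j\notin S:Y_j>-2L\}\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:reg}, there is an absolute $y_0>0$ with $\P(Y_j\le0\mid Y_i>y_0)\le1/100$ for all $j\in B_i(3)$. Given $Y_i>y_0$, at least $98\%$ of $B_i(3)$ then exceeds with probability at least $1/2$. If $\nu(B_i(3))>5/4$, this and \eqref{e:dens} give $\P(V>1.2\mid H_i)\ge1/K$. That is impossible for small $\eta$.

For $j\in B_i(\eta)$ and $|Y_i|\le L$ we have $|Y_j-Y_i|\le\eta^2L+|U_j|$ and $\E|U_j|\le2\eta$. Take $\eta^2L\le1/2$. By Markov's inequality, $\nu\{j\in B_i(\eta):|U_j|\ge1/2\}\le1/8$ outside a set of values of $W$ of probability $40\eta$. This gives (i).

For (ii), note first that $\P(H_i\setminus H_j)\le\P(0<Y_i\le2|U_j|)\le8\eta q$ for $j\in B_i(\eta)$. Given $H_i$, the part of $B_i(\eta)$ that does not exceed thus has expected mass at most $10\eta$. Since $i$ is good, for $b>2\eta$ we get
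\begin{equation}\label{e:out}
\P(V_{S^c}\ge b\mid H_i)\le\eta+\frac{10\eta}{b-2\eta}.
\end{equation}
Let $C_1$ be the set of values of $W$ for which (ii) fails at some $Y_i\in[-L,L]$. If $W\in C_1$ and $0<Y_i<1$, then $\nu\{j\notin S:Y_j>-4L\}>1/4$ by \eqref{e:reg}. Put
$$T=\{j\notin S:\rho_{ij}\ge0,\ Y_j>-4L\},\qquad \Gamma=\{0<Y_i<1,\ \nu(T)\ge1/8\}.$$
For small $a_1$ we have $t^2>4L$, so \eqref{e:dens} and \eqref{e:neg} give
\begin{equation}\label{e:gam}
\P(\Gamma)\ge e^{-2}q\,\big[\P(C_1)-16ae^{4L}\big].
\end{equation}

Let $Z'=(1-t^{-2})^{1/2}Z+Z''/t$, with $Z''$ an independent copy of $Z$. Primes denote quantities computed from $Z'$. Then
$$Y_j'\ge\min(Y_j,0)-1+\langle v_j,Z''\rangle .$$
Two nonnegatively correlated normal variables are positively quadrant dependent \cite{Sle}. Hence, on $\Gamma$ and for $j\in T$,
$$\P(Y_i'>0,\ Y_j'>0\mid Z)\ge\beta:=\bar\Phi(1)\bar\Phi(4L+1).$$
On $\Gamma$, the variable $\one\{Y_i'>0\}V_T'/\nu(T)$ thus lies in $[0,1]$ and has conditional mean at least $\beta$. It is at least $\beta/2$ with conditional probability at least $\beta/2$. Since $Z'$ has the law of $Z$,
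$$\tfrac\beta2\,\P(\Gamma)\le q\,\P(V_{S^c}\ge\beta/16\mid H_i).$$
With \eqref{e:out} and \eqref{e:gam}, this shows that $\P(C_1)+40\eta\le\delta$ when $\eta$ and $a_1$ are small enough.
\end{proof}

The last lemma describes near equality in Markov's inequality. Under $\P^*$, choose an index $I$ uniformly and then draw $Z$ conditionally on $H_I$. Equivalently, $Z$ has density $V/a$ with respect to $\P$, and given $Z$ the index $I$ is uniform among those that exceed.

\begin{lemma}\label{l:rigid}
Consider a sequence of setups $(n,k,t,v_1,\ldots,v_n)$, in which $k>n$ is allowed. Suppose that $a\to0$ and that $V\to1$ in $\P^*$-probability. Then $\P^*(\nu(B_I(\eta))\ge1-\eta)\to1$ for every $\eta\in(0,1)$.
\end{lemma}

\begin{proof}
Since $V\le n/k$, we have $q\to0$ and $t\to\infty$.

\emph{Step 1. The statistics that exceed have nearly the same value.} Under $\P^*$, the variable $Y_I$ has bounded second moment and converges in law to a standard exponential variable $\zeta$. Put $G=k^{-1}\sum_j(Y_j)_+$. This is a convex function of $Z$, and $\E^*[Y_I\mid Z]=G/V$. Along a subsequence, $(G/V,Y_I)$ converges in law to some $(G_\infty,\zeta)$. Uniform integrability gives $\E[\zeta\mid G_\infty]=G_\infty$.

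For $h>0$ we have $\one\{G>h\}/V\le G/(hV)$, which is uniformly integrable. So at each continuity point $h>0$ of the law of $G_\infty$,
$$\P(G>h)/a=\E^*[\one\{G>h\}/V]\longrightarrow\P(G_\infty>h).$$
Define $x$ by $\bar\Phi(x)=a$. Then $x\to\infty$, and $\bar\Phi(x+y/x)/a\to e^{-y}$ for every real $y$. At the same points $h$, therefore,
$$\ell(h):=x\big[\Phi^{-1}(\P(G\le h))-x\big]\longrightarrow-\log\P(G_\infty>h)\in[0,\infty].$$
By Lemma \ref{l:ehr}, $\ell$ is concave. Hence $\ell(h_0)+\ell(h+h'-h_0)\le\ell(h)+\ell(h')$ for $0<h_0<\min(h,h')$. Pass to the limit at continuity points and then let $h_0\downarrow0$. For almost all $h,h'>0$ we obtain
$$\P(G_\infty\ge h+h')\ge\P(G_\infty>h)\,\P(G_\infty>h').$$
Integration over $h$ and $h'$ gives $\E G_\infty^2\ge2(\E G_\infty)^2=2$. Consequently $\E(\zeta-G_\infty)^2=2-\E G_\infty^2\le0$. This holds for every subsequential limit, so $Y_I-G/V\to0$ in $\P^*$-probability.

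The same is true of a second index drawn uniformly from those that exceed. As $V\to1$, it follows that
\begin{equation}\label{e:same}
\nu\{j:Y_j>0,\ |Y_j-Y_I|>1\}\to0\quad\text{in $\P^*$-probability.}
\end{equation}

\emph{Step 2. Their directions are nearly the same.} Use \eqref{e:reg} with $i=I$. Under $\P^*$, the pair $(I,W)$ is independent of $Y_I$, and $\P^*(Y_I<1)\ge e^{-2}$. If $Y_I<1$, every $j$ with $\rho_{Ij}\ge0$ and $U_j>2$ is counted in \eqref{e:same}. Hence
$$M:=\nu\{j:\rho_{Ij}\ge0,\ U_j>2\}\to0\quad\text{in $\P^*$-probability.}$$
Choose numbers $\epsilon\to0$ with $\P^*(M>\epsilon)\to0$. For each value of $I$, apply Lemma \ref{l:spread} with $T=\{j:\rho_{Ij}\ge0,\ r_{Ij}>\eta\}$ and $C=\{M>\epsilon\}$. Its left side is at most $\epsilon$. Averaging over $I$ shows that, for every $h>0$,
$$\P^*\big(\nu\{j\in T:U_j>-1\}\ge h\big)\to0 .$$
When $Y_I<1$, every $j\in T$ that exceeds has $U_j>-1$. By \eqref{e:neg}, the indices with $\rho_{Ij}<0$ contribute expected mass at most $2a$. So on $\{Y_I<1\}$ we have $V\le\nu(B_I(\eta))+o_{\P^*}(1)$. The lemma follows because $V\to1$ and $I$ is independent of $Y_I$.
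\end{proof}

\subsection{Proof of Theorem \ref{t:dec}}

The parameters $L$ and $\delta$ will be fixed as absolute constants at the end of Step 2. Let $\eta$ and $a_1$ be given by Lemma \ref{l:isol}, and assume $a\le a_1$.

\medskip\noindent\underline{Step 1. The partition.} Choose a maximal set of $\eta$-good indices $i_1,\ldots,i_s$ whose mutual distances $r_{i_li_{l'}}$ are greater than $2$. Put $S_l=B_{i_l}(1)$, and let $S_0$ contain all other indices. The clusters are disjoint, their members are positively correlated, and $m_l:=\nu(S_l)\in[3/4,5/4]$. If the statistics come in pairs $X_i,-X_i$, goodness is invariant under the change of signs, and we choose the centres in such pairs.

\emph{No index in $S_0$ is $\eta$-good.} Such an index $i$ would satisfy $1<r_{ii_l}\le2$ for some $l$. Then $B_i(\eta)$ and $B_{i_l}(\eta)$ would be disjoint subsets of $B_{i_l}(3)$ with total mass above $5/4$, contrary to Lemma \ref{l:isol}.

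Define
$$e_l=|m_l-1|f_l+f_l(1-f_l),\qquad e=\sum_{l=1}^se_l,\qquad\text{so that}\quad\mathcal D=q\nu(S_0)+\E e .$$
For the centre $i=i_l$, let $\Omega_l=\{|Y_i|\le L,\ W\notin C\}$, with $C$ from Lemma \ref{l:isol}. On $\Omega_l$, the indices with $Y_j>-2L$ have mass at least $3/4$ inside $S_l$ and at most $1/4$ outside it. The events $\Omega_l$ are therefore disjoint.

The variable $f_l(1-f_l)$ is the average of $\one_{H_j\setminus H_{j'}}$ over $j,j'\in S_l$. So Lemma \ref{l:thin} gives, with $\kappa=K(\delta+1/L)^{1/2}$,
\begin{equation}\label{e:leak}
\E[f_l;\Omega_l^c]\le\kappa q,\qquad\E[f_l(1-f_l);\Omega_l^c]\le\kappa\,\E f_l(1-f_l).
\end{equation}

\medskip\noindent\underline{Step 2. The loss in Markov's inequality near one cluster.} We show that there is an absolute $c_1>0$ such that, for all small $\delta$ and large $L$,
\begin{equation}\label{e:local}
\gamma_l:=\E\big[V-\one\{V\ge1\};\,\Omega_l\big]\ge c_1\E e_l .
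\end{equation}
The integrand is nonnegative. Drop the subscript $l$, write $i$ for the centre, put $D=\E f(1-f)$, and assume $\kappa\le1/8$.

(a) The sample median of $(X_j)_{j\in S}$ is an odd $1$-Lipschitz function of $Z$, and it is above $t$ when $f>1/2$. By Lemma \ref{l:iso}, $\P(f>1/2)\le q=\E f$. Equivalently, $\E[1-f;f>1/2]\le\E[f;f\le1/2]$. Hence $\E[f;f\le1/2]\ge D/2$. On $\Omega\cap\{f\le1/2\}$ we have $f/2\le V\le5/8+1/4<1$. By \eqref{e:leak},
$$\gamma\ge\tfrac12(D/2-2\kappa D)\ge D/8 .$$

(b) Suppose $m>1$. Considering $f>1/2$ and $f\le1/2$ separately gives
$$(m-1)f\le V-\one\{V\ge1\}+2f(1-f).$$
Integrate over $\Omega$ and use \eqref{e:leak} and (a). We get $(m-1)q\le\frac87(\gamma+2D)\le20\gamma$.

(c) Suppose $m<1$. Apply Lemma \ref{l:spread} with $T=S^c$, $r=1$ and $h=1-m$. If $\mathcal G$ fails and $0<Y_i<1$, then $V<1$ by \eqref{e:reg}. Since $i$ is good and $\P(Y_i<1\mid H_i)\ge1/8$, this gives $\P(\mathcal G)\ge1-8\eta\ge1/2$.

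Now let $-2<Y_i<-1$ and $W\notin C$. Every $j$ with $U_j>2\chi_j$ then exceeds. Yet $V\le(5/4-3/4)+1/4<1$ by Lemma \ref{l:isol}. Also $\P(-2<Y_i<-1)\ge q/8$ by \eqref{e:dens}. Therefore
$$\gamma\ge\frac q8(1-m)\big[\bar\Phi(5)/2-K\delta^{1/2}\big].$$

For small $\delta$, (a)--(c) prove \eqref{e:local}, with $c_1$ independent of $L$ and $\delta$. We now fix $L$ and $\delta$ so that also $\kappa\le c_1/4$. This fixes $\eta$ and $a_1$.

\medskip\noindent\underline{Step 3. Adding the clusters.} Put $u=1-\prod_l(1-f_l)$ and
\begin{align*}
Q&=V-\one\{V\ge1\}-\Big(\sum_lf_l-u\Big)\\
&=V_{S_0}+\sum_l(m_l-1)f_l+u-\one\{V\ge1\}.
\end{align*}
Then $\E Q=(n/k-s)q+\E u-\P(V\ge1)$. So the theorem asserts that $\E Q\ge c_0\mathcal D$.

Let $\mathcal B$ be the event that $f_l>1/2$ for some $l\ge1$. Define $\omega\ge0$ by
$$\omega=V_{S_0}\ \text{ on }\mathcal B,\qquad\omega=V-\one\{V\ge1\}\ \text{ on }\mathcal B^c .$$
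On $\mathcal B$ we have $1-u\le2\sum_lf_l(1-f_l)$, and we use the second formula for $Q$. On $\mathcal B^c$ we have $\sum_lf_l\le2e$, and we use the first. In both cases,
\begin{equation}\label{e:Q}
Q\ge\omega-2e .
\end{equation}
On $\Omega_l$ we have $u\ge f_l$, and $f_{l'}\le1/3$ for $l'\ne l$. Hence, on $\Omega_l$,
$$Q\ge V-\one\{V\ge1\}-2\sum_{l'\ne l}e_{l'} .$$
Use this on each $\Omega_l$, and use $Q\ge-2e$ elsewhere. By \eqref{e:leak} and \eqref{e:local},
$$\E Q\ge\sum_l\gamma_l-2\sum_l\E[e_l;\Omega_l^c]\ge\tfrac12c_1\E e .$$
Together with \eqref{e:Q}, this yields
\begin{equation}\label{e:sum}
\E e+\E\omega\le K\,\E Q .
\end{equation}

\medskip\noindent\underline{Step 4. The remainder.} In view of \eqref{e:sum}, it remains to find absolute constants $a_0\le a_1$ and $K$ such that
$$q\nu(S_0)\le K(\E e+\E\omega)\qquad\text{whenever }a\le a_0 .$$
If there are none, there is a sequence of setups with $a\to0$, $a':=q\nu(S_0)>0$ and $\E e+\E\omega=o(a')$. Let $\P^*$ refer to the subfamily $S_0$, so that $Z$ has density $V_{S_0}/a'$. On $\mathcal B^c$ we have $V-V_{S_0}\le3e$. For each $\epsilon>0$,
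\begin{align*}
\P^*(\mathcal B)&\le\E\omega/a',\\
\P^*(\mathcal B^c,\ V\notin[1,1+\epsilon])&\le(1+1/\epsilon)\,\E\omega/a',\\
\P^*(\mathcal B^c,\ V\le2,\ V-V_{S_0}>\epsilon)&\le6\,\E e/(\epsilon a').
\end{align*}
All three bounds tend to zero. Thus $\P^*(1\le V\le1+\eta)\to1$, so a proportion tending to one of the indices in $S_0$ satisfy the second condition for being $\eta$-good.

The bounds also show that $V_{S_0}\to1$ in $\P^*$-probability. By Lemma \ref{l:rigid}, applied to the subfamily $S_0$, a proportion tending to one satisfy the first condition too. So $S_0$ eventually contains an $\eta$-good index. This contradicts Step 1. \qed

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:worst}}

Put $m=n/k$ and $\alpha_0=\min(a_0,c_0/2)$. We first show that, for some integer $s\ge0$,
\begin{equation}\label{e:red}
\kF\le F_p(s)+(m-s)p-c_0\mathcal D,\qquad|m-s|p\le\mathcal D .
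\end{equation}
For one-sided tests this is Theorem \ref{t:dec}. Indeed, $\E[1-\prod_l(1-f_l)]$ is the average FWER of $s$ representatives drawn independently and uniformly from the clusters.

For two-sided tests, apply Theorem \ref{t:dec} to the $2n$ statistics $\pm X_i$, with $q=p/2$. There are $2s$ clusters, in opposite pairs, with fractions $f_l^+$ and $f_l^-$. We have
$$1-\prod_{l=1}^s(1-f_l^+)(1-f_l^-)\le1-\prod_{l=1}^s(1-f_l^+-f_l^-).$$
The mean of the right side is the average FWER of $s$ two-sided tests. Since $(2m-2s)q=(m-s)p$, we again obtain \eqref{e:red}.

Adding an independent test and using the union bound give, respectively,
$$(1-jp)p\le F_p(j+1)-F_p(j)\le p .$$
Use the lower bound if $s\le m$ and the upper bound if $s>m$. In either case,
$$F_p(s)+(m-s)p\le F_p(m)+mp\cdot|m-s|p\le F_p(m)+\alpha_0\mathcal D .$$
Hence
\begin{equation}\label{e:final}
\kF\le F_p(m)-\tfrac12c_0\mathcal D .
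\end{equation}

Clearly $p\operatorname{dist}(m,\mathbb Z)\le\mathcal D$. To bound $\Delta(R)$, consider one-sided tests first. For $i\in S_0$, the minimum in its definition is at most $kq$. For $i\in S_l$ with $l\ge1$, choose the best $k$ members of $S_l$, or all of $S_l$ completed arbitrarily. The minimum is then at most
$$\frac k{|S_l|}\sum_{j\in S_l}\P(H_i\setminus H_j)+kq\,(1-|S_l|/k)_+ .$$
Summing over $i$ gives $\Delta(R)\le\frac54\mathcal D$. For two-sided tests, no cluster contains both $X_j$ and $-X_j$. Moreover, for either choice of sign, $\P(A_i\setminus A_j)\le2\P(X_i>t\ge\pm X_j)$. So each index contributes at most the sum of the above bounds for its two signed copies, and the same inequality holds. Theorem \ref{t:main} follows with $c=2c_0/9$.

Finally, let $m$ be an integer. For $m$ blocks of $k$ identical tests, the $k$-FWER equals the FWER of the representatives, so $F_p(m)$ is attained. Conversely, equality forces $\mathcal D=0$ in \eqref{e:final}. Then $S_0$ is empty, each cluster has $k$ members, and the half-spaces $H_i$ in a cluster coincide. This proves Corollary \ref{c:worst}. \qed

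\subsection{Proof of Theorem \ref{t:two} and Corollary \ref{c:proc}}

By Theorem \ref{t:sidak}, $F_p(s)=1-(1-p)^s$ for integer $s$. The right side is concave in $s$, so $F_p(m)\le1-(1-p)^m$ for all $m\ge0$. Theorem \ref{t:main} gives the inequality, and shows that it is strict if $m=n/k$ is not an integer. For integer $m$, the equality case follows from Corollary \ref{c:worst} and the strict form of Theorem \ref{t:sidak}.

If $m\ge1$ and $p=1-(1-\alpha)^{1/m}$, then $mp\le-\log(1-\alpha)\le\alpha_0$. So Theorem \ref{t:two} gives control in (a), and independent blocks give the optimality.

For (b), let $n_0$ be the number of true hypotheses. We may assume $n_0\ge k$. In the ordered list of $p$-values, the $k$th true hypothesis has position at most $n-n_0+k$. If it is rejected, then $k$ of the $n_0$ null $p$-values are at most
$$\alpha_{n-n_0+k}=1-(1-\alpha)^{k/n_0}.$$
By Theorem \ref{t:two}, applied to the null statistics, this has probability at most $\alpha$. This reduction to a single step is the one used in \cite{LR}. \qed

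\begin{thebibliography}{99}
\bibitem{Bor} \textsc{Borell, C.} (1975). The Brunn--Minkowski inequality in Gauss space. \textit{Invent. Math.} \textbf{30} 207--216.
\bibitem{DaB} \textsc{Das, N.} and \textsc{Bhandari, S.K.} (2021). Bound on FWER for correlated normal. \textit{Statist. Probab. Lett.} \textbf{168} 108943.
\bibitem{DD} \textsc{Datta, S.} and \textsc{Dey, M.} (2026). Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359.
\bibitem{Dey} \textsc{Dey, M.} (2021). Behaviour of FWER in normal distributions. arXiv:2107.00146.
\bibitem{DB23} \textsc{Dey, M.} and \textsc{Bhandari, S.K.} (2023). FWER goes to zero for correlated normal. \textit{Statist. Probab. Lett.} \textbf{193} 109700.
\bibitem{DB24} \textsc{Dey, M.} and \textsc{Bhandari, S.K.} (2024). Bounds on generalized family-wise error rates for normal distributions. \textit{Statist. Papers} \textbf{65} 2313--2326.
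\bibitem{DB25} \textsc{Dey, M.} and \textsc{Bhandari, S.K.} (2025). Some results on generalized familywise error rate controlling procedures under dependence. \textit{Stat} \textbf{14} e70088.
\bibitem{Ehr} \textsc{Ehrhard, A.} (1983). Sym\'etrisation dans l'espace de Gauss. \textit{Math. Scand.} \textbf{53} 281--301.
\bibitem{GMRS} \textsc{Gozlan, N., Madiman, M., Roberto, C.} and \textsc{Samson, P.-M.} (2017). Deviation inequalities for convex functions motivated by the Talagrand conjecture. arXiv:1706.08688.
\bibitem{GR} \textsc{Guo, W.} and \textsc{Romano, J.P.} (2007). A generalized \Sidak--Holm procedure and control of generalized error rates under independence. \textit{Stat. Appl. Genet. Mol. Biol.} \textbf{6} Article 3.
\bibitem{HH} \textsc{Hommel, G.} and \textsc{Hoffmann, T.} (1988). Controlled uncertainty. In \textit{Multiple Hypotheses Testing} 154--161. Springer, Berlin.
\bibitem{HR} \textsc{H\"usler, J.} and \textsc{Reiss, R.-D.} (1989). Maxima of normal random vectors: between independence and complete dependence. \textit{Statist. Probab. Lett.} \textbf{7} 283--286.
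\bibitem{JKW} \textsc{Jin, J., Ke, Z.T.} and \textsc{Wang, J.} (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188.
\bibitem{LR} \textsc{Lehmann, E.L.} and \textsc{Romano, J.P.} (2005). Generalizations of the familywise error rate. \textit{Ann. Statist.} \textbf{33} 1138--1154.
\bibitem{RW} \textsc{Romano, J.P.} and \textsc{Wolf, M.} (2007). Control of generalized error rates in multiple testing. \textit{Ann. Statist.} \textbf{35} 1378--1408.
\bibitem{Roy} \textsc{Royen, T.} (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \textit{Far East J. Theor. Stat.} \textbf{48} 139--145.
\bibitem{Rug} \textsc{R\"uger, B.} (1978). Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. \textit{Metrika} \textbf{25} 171--178.
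\bibitem{Sar} \textsc{Sarkar, S.K.} (2008). Generalizing Simes' test and Hochberg's stepup procedure. \textit{Ann. Statist.} \textbf{36} 337--363.
\bibitem{Sid} \textsc{\Sidak, Z.} (1967). Rectangular confidence regions for the means of multivariate normal distributions. \textit{J. Amer. Statist. Assoc.} \textbf{62} 626--633.
\bibitem{Sim} \textsc{Simonovits, M.} (1968). A method for solving extremal problems in graph theory, stability problems. In \textit{Theory of Graphs (Tihany, 1966)} 279--319. Academic Press, New York.
\bibitem{Sle} \textsc{Slepian, D.} (1962). The one-sided barrier problem for Gaussian noise. \textit{Bell System Tech. J.} \textbf{41} 463--501.
\bibitem{Ste} \textsc{Stein, E.M.} (1970). \textit{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton Univ. Press.
\bibitem{SYXI} \textsc{Su, M., Yang, K., Xu, H.} and \textsc{I, C.-L.} (2026). The equality cases of the weak simplex conjecture. arXiv:2608.19093.
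\bibitem{ST} \textsc{Sudakov, V.N.} and \textsc{Tsirelson, B.S.} (1978). Extremal properties of half-spaces for spherically invariant measures. \textit{J. Soviet Math.} \textbf{9} 9--18.
\end{thebibliography}
\end{document}
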